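\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\newt}{\operatorname{Newt}}
\newcommand{\conv}{\operatorname{Conv}}
\newcommand{\mvol}{\operatorname{MVol}}
\newcommand{\best}{\operatorname{best}}
\newcommand{\eps}{\varepsilon}

\title[Explicit start systems for polynomial programs]{Explicit polyhedral start systems for polynomial programs with any number of constraints}
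\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct an explicit optimal homotopy for the critical points of a polynomial program in $n$ variables with any number $m$ of constraints. The objective and each constraint have their own Newton polytope $\conv\{0,d_{j1}e_1,\dots,d_{jn}e_n\}$, where the $d_{ji}$ are arbitrary nonnegative integers. Lindberg, Monin and Rose treated a linear objective and one constraint. We lift the Lagrange system by the logarithms of the exponents and solve the resulting tropical system in closed form. There is at most one binomial start system for each set of $m$ variables, and it is read off from $n+m+1$ assignment problems. This also expresses the algebraic degree as a sum of nonnegative products, a formula that contains both the one of Nie and Ranestad and the one of Lindberg, Monin and Rose.
\end{abstract}

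\maketitle

\section{Introduction}

A polynomial program with equality constraints is a problem
\begin{equation}\tag{Opt}\label{eq:opt}
\min_{x\in\R^n} f_0(x)\quad\text{subject to}\quad f_1(x)=\dots=f_m(x)=0,
\end{equation}
where $f_0,\dots,f_m$ are polynomials and $m\le n$. Its \emph{Lagrangian} is $L=f_0-\sum_{j=1}^m\lambda_jf_j$, and its \emph{Lagrange system} is
\[
\cL=(\ell_1,\dots,\ell_n,f_1,\dots,f_m),\qquad \ell_i=\partial L/\partial x_i .
\]
A minimizer at which the constraints have independent gradients gives a zero of $\cL$, so one can attack \eqref{eq:opt} globally by computing these zeros. The number of isolated zeros in $\C^{n+m}$ is the \emph{algebraic degree} of the program. A homotopy is \emph{optimal} for a family of programs if, for a generic member, it follows exactly one path per isolated zero.

For generic dense polynomials of degrees $d_0,\dots,d_m$, Nie and Ranestad \cite{NR} showed that the algebraic degree is
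\begin{equation}\label{eq:NR}
d_1\cdots d_m\sum_{k_0+\dots+k_m=n-m}(d_0-1)^{k_0}\cdots(d_m-1)^{k_m}.
\end{equation}
For sparse polynomials it is the mixed volume of the Lagrange system, under suitable hypotheses on the supports \cite{BSW,LMRdeg}. It can also be written as a signed sum of volumes, in the manner of Kouchnirenko's Newton number \cite{Kou,Est,Sel}.

These counts do not by themselves supply a start system. The polyhedral homotopy \cite{HS} needs the mixed cells of a lifting, and general algorithms find them by a search \cite{Jen,Mal}. The same holds for the recent tropical homotopies that allow dependent coefficients \cite{HHR,EMM}. Homotopies designed for critical points have been built on a bihomogeneous structure \cite{SS}, on the row or column degrees of the Jacobian matrix \cite{HSSV}, and on its column supports \cite{LSSV}. Their path counts do not take into account exponents that vary with both the polynomial and the variable.

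The closest earlier work is that of Lindberg, Monin and Rose \cite[Theorems 3.3 and 4.1]{LMR}. They consider a generic linear objective and one constraint with Newton polytope $\conv\{0,d_1e_1,\dots,d_ne_n\}$, where $1\le d_1\le\dots\le d_n$. By solving a tropical system by hand, they obtain an optimal binomial start system and the algebraic degree
\begin{equation}\label{eq:LMR}
d_1(d_2-1)\cdots(d_n-1).
\end{equation}

We remove the restrictions on the number of constraints and on the degree of the objective. Let $D=(d_{ji})$ be any matrix of nonnegative integers with rows $0,\dots,m$ and columns $1,\dots,n$, and let $f_j$ have Newton polytope
\begin{equation}\label{eq:Pj}
P_j=\conv\{0,d_{j1}e_1,\dots,d_{jn}e_n\}.
\end{equation}
The rows need not be related to each other, and any polynomial, including the objective, may omit variables. Theorem~\ref{thm:main} gives an optimal homotopy whose binomial start systems are indexed by $m$-element sets $R$ of variables. It also shows that the algebraic degree is
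\begin{equation}\label{eq:intro}
\sum_{R}\ \prod_{i\in R}d_{\varphi_R(i),i}\prod_{i\notin R}\bigl(d_{\varphi_R(i),i}-1\bigr),
\end{equation}
where the rows $\varphi_R(i)$ are selected by matchings of maximal product in $D$. Each start system is computed in polynomial time, independently of the others. As in \cite{LMR}, we pass to a sparser system and choose a special lifting. The new ingredient is the lifting by $\log d_{ji}$, which turns the tropical Lagrange system into tropical linear algebra.

In Section~\ref{sec:prelim} we recall the facts about polyhedral homotopies that we need. Section~\ref{sec:lagrange} reduces the root count to the sparser system. Section~\ref{sec:main} constructs the start systems and proves the main theorem. In Section~\ref{sec:cases} we recover \eqref{eq:NR} and \eqref{eq:LMR}, find the positive matrices of algebraic degree zero and one, and discuss the cost of evaluating \eqref{eq:intro}.

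\section{Polyhedral homotopy continuation}\label{sec:prelim}

Let $S_1,\dots,S_N\subset\Z^N$ be finite sets. We write $\mvol(S_1,\dots,S_N)$ for the mixed volume of their convex hulls, normalized to be $1$ on $N$ standard simplices. The \emph{torus} is $(\C^*)^N$.

\begin{theorem}[Bernstein \cite{Ber}]\label{thm:bernstein}
Let $F=(F_1,\dots,F_N)$, where the support of $F_k$ is contained in $S_k$. Then $F$ has at most $\mvol(S_1,\dots,S_N)$ isolated zeros in the torus. For generic coefficients it has exactly that many zeros there, all nonsingular.

For $w\in\R^N$, let $F^w$ retain from each $F_k$ the terms whose exponents maximize $w$ on $S_k$. If no $F^w$ with $w\neq0$ has a zero in the torus, then $F$ has exactly $\mvol(S_1,\dots,S_N)$ zeros in the torus, counted with multiplicity.
\end{theorem}

A \emph{lifting} assigns a real number $\omega_k(\alpha)$ to each $\alpha\in S_k$ and multiplies the corresponding term by $t^{-\omega_k(\alpha)}$, where $0<t\le1$. After the substitution $z_l\mapsto t^{-u_l}z_l$, this term carries the factor $t^{-(u\cdot\alpha+\omega_k(\alpha))}$. We call $u\cdot\alpha+\omega_k(\alpha)$ its \emph{weight} at $u$, and we write $S_k^u$ for the set of heaviest exponents in $S_k$. The heaviest terms dominate as $t\to0$. When they form a binomial system, its nonsingular zeros serve as start points \cite{HS}.

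Besides monotonicity and continuity, we use three standard properties of mixed volumes \cite{HS,Sch}.
\begin{itemize}
\item[(M1)] For every lifting, $\mvol(S_1,\dots,S_N)=\sum_u\mvol(S_1^u,\dots,S_N^u)$. No genericity is needed, because the cells $\sum_k\mu_k\conv S_k^u$ subdivide $\sum_k\mu_k\conv S_k$ for all $\mu_k>0$.
\item[(M2)] The mixed volume is positive exactly when one can choose a pair of points in each $S_k$ so that the $N$ differences are linearly independent.
\item[(M3)] If $S_1,\dots,S_l$ lie in translates of an $l$-dimensional coordinate subspace, the mixed volume is their $l$-dimensional mixed volume times that of the other sets projected along this subspace.
\end{itemize}

We also use parameter continuation in the following form \cite[Chapter 7]{SW}.

\begin{theorem}\label{thm:param}
Let $\cV$ be a finite-dimensional vector space of square polynomial systems whose generic member has $\nu$ isolated zeros in $\C^N$. Then no member has more than $\nu$ isolated zeros. The members with $\nu$ nonsingular zeros form a Zariski open set $U$, over which these zeros form a covering space. If a path $H(\cdot\,;t)$ in $\cV$ lies in $U$ for $0<t<1$, then every isolated zero of $H(\cdot\,;1)$ is the limit of one of the $\nu$ solution paths.
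\end{theorem}

Two elementary lemmas connect these notions with the assignment problem. We claim no novelty for either.

\begin{lemma}\label{lem:simplices}
For a nonnegative $k\times k$ matrix $(d_{ji})$, the mixed volume of the $k$ simplices $\conv\{0,d_{j1}e_1,\dots,d_{jk}e_k\}$ is the maximum of $\prod_jd_{j,\sigma(j)}$ over all permutations $\sigma$.
\end{lemma}

\begin{proof}
By continuity we may assume that all $d_{ji}$ are positive. Duality for the assignment problem gives $\alpha_j,\beta_i>0$ with $d_{ji}\le\alpha_j\beta_i$, and with equality along a maximizing $\sigma$. The $j$th simplex contains the segment $[0,d_{j,\sigma(j)}e_{\sigma(j)}]$ and lies in $\alpha_j\conv\{0,\beta_1e_1,\dots,\beta_ke_k\}$. Both bounding tuples have mixed volume $\prod_j\alpha_j\prod_i\beta_i$.
\end{proof}

The second lemma is the tropical Cramer rule \cite{RST}, whose trees are the linkage trees of Sturmfels and Zelevinsky \cite{SZ}. We need it for matrices in which some entries are absent. A \emph{matching} between a set of rows and a set of columns is a set of present entries that pairs them bijectively. Its weight is the sum of these entries.

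\begin{lemma}\label{lem:cramer}
Let $(v_{jr})$ be a real matrix, possibly with absent entries, with rows $\{0\}\cup X$ and columns $Y$. Assume that $X$ can be matched to $Y$, and that distinct matchings on the same rows and columns have distinct weights. Call a row $j$ \emph{free} if $Y$ can be matched to the rows other than $j$, and let $\psi_j$ be the heaviest such matching. Let $b_j$ be the weight of $\psi_j$ minus that of $\psi_0$. For $r\in Y$, let $\varphi(r)$ be the row of $r$ in $\psi_0$.
\begin{enumerate}
\item If $\varphi(r)$ is free, then the row $\pi(r)$ of $r$ in $\psi_{\varphi(r)}$ is free. The maximum of $b_j+v_{jr}$ over the free rows is attained exactly at $\varphi(r)$ and $\pi(r)$. The arcs $\pi(r)\to\varphi(r)$ form a tree on the free rows, rooted at $0$.
\item The other rows can be given arbitrarily negative values $b_j$ such that, whenever $\varphi(r)$ is not free, the maximum of $b_j+v_{jr}$ over all rows is attained only at $\varphi(r)$.
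\end{enumerate}
\end{lemma}

\begin{proof}
For each present entry $(j,r)$ with $j\ne\varphi(r)$, draw an arc $j\to\varphi(r)$ of length $v_{jr}-v_{\varphi(r),r}$. It represents moving column $r$ to row $j$. The matchings of $Y$ that avoid row $j$ correspond to disjoint unions of a path from $0$ to $j$ and some cycles. The total length is the gain in weight over $\psi_0$, so every cycle has negative length. Hence the free rows are those reachable from $0$, and $b_j$ is the length of the unique longest path from $0$ to $j$. Every other walk from $0$ to $j$ is shorter, and initial segments of longest paths are longest paths. Since the longest path to $\varphi(r)$ ends with the arc from $\pi(r)$, this proves (1).

For (2), note that no arc leads from a free row to a row that is not free. Lengthen all arcs slightly, keeping the cycles negative. For a row $j$ that is not free, let $b_j$ be the greatest length of a path ending at $j$, minus a large constant independent of $j$. The required inequalities are then strict.
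\end{proof}

\section{Sparse Lagrange systems}\label{sec:lagrange}

Fix $D$ and the simplices $P_j$ of \eqref{eq:Pj}. We assume that $D$ has no zero column, since otherwise no zero of $\cL$ is isolated. From now on an \emph{entry} of $D$ is a position $(j,i)$ with $d_{ji}>0$. We adjoin a column $0$ with $d_{j0}=1$ for $j\in[m]=\{1,\dots,m\}$, and we put $x_0=\lambda_0=1$. This column is used only where it is mentioned explicitly.

A \emph{generic program of type $D$} is one in which each $f_j$ has generic coefficients on a support $\cA_j\subseteq P_j\cap\Z^n$ such that
\begin{equation}\label{eq:H}
\cA_j\text{ contains the vertices of }P_j,\qquad e_i\in\cA_j\cup\cA_0\ \text{ for every entry }(j,i).
\end{equation}
This allows the full supports $P_j\cap\Z^n$. It also allows a generic linear objective together with constraints supported only on vertices.

Let $\cV$ be the vector space of all systems whose equations use only the monomials of the corresponding equations of $\cL$ for the full supports. Let $M(D)$ be the mixed volume of these $N=n+m$ sets of monomials. Inside $\cV$ we single out the systems $G=(h_1,\dots,h_n,g_1,\dots,g_m)$ with
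\begin{equation}\label{eq:G}
h_i=\sum_{j=0}^m\lambda_j\bigl(p_{ji}+q_{ji}x_i^{d_{ji}-1}\bigr),\qquad
g_j=\sum_{i=0}^nc_{ji}x_i^{d_{ji}} .
\end{equation}
These sums run over entries only, and $p_{ji}$ is omitted when $d_{ji}=1$.

The next lemma shows that \eqref{eq:G} loses no mixed volume. The use of Euler's identity to exclude zeros at infinity follows \cite{BSW}. Variables missing from the objective require an extra step.

\begin{lemma}\label{lem:torus}
The Lagrange system of a generic program of type $D$ has exactly $M(D)$ zeros in the torus, all nonsingular. The supports of \eqref{eq:G} also have mixed volume $M(D)$.
\end{lemma}

\begin{proof}
Write $z=(x,\lambda)$. Up to signs, $\cL$ is the gradient of $L$, and $L$ has independent generic coefficients. The exponents of $L$ span $\R^N$. So for each $z$ in the torus, the linear map from the coefficients to $(z_k\partial_kL(z))_k$ is surjective. By Sard's theorem the zeros in the torus are nonsingular, and hence finite in number.

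We apply Theorem~\ref{thm:bernstein} with the supports of $\cV$. Fix $w\neq0$, giving $x_i$ the weight $a_i$ and $\lambda_j$ the weight $b_j$, with $b_0=0$. Call the monomials $\lambda_jx^\alpha$ with $\alpha\in P_j\cap\Z^n$ \emph{allowed}. We first choose a set $Z$ of variables of weight zero.

If some allowed monomial has positive weight, put $Z=\emptyset$. Otherwise all $b_j\le0$. In that case let $J_0=\{j:b_j=0\}$, and note that $a_i\le0$ for every entry $(j,i)$ with $j\in J_0$. Let $Z$ consist of the $\lambda_j$ with $j\in J_0\setminus\{0\}$, together with the $x_i$ that have $a_i=0$ and an entry in a row of $J_0$. Consider an allowed monomial $\lambda_jx^\alpha$ of weight zero. If $j\in J_0$, it involves only variables in $Z$. If $j\notin J_0$, then $a$ attains a positive maximum on $P_j$ at $\alpha$. So $\alpha$ is a convex combination of vertices $d_{ji}e_i$ with $a_i>0$, and the monomial involves no variable in $Z$. It follows that the equations of $\cL^w$ indexed by $Z$ form the gradient of $L_Z$, the polynomial obtained from $L$ by setting the other variables to zero. By the argument of the first paragraph, these equations leave finitely many values in the torus for the variables in $Z$.

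In both cases, let $\mu$ be the largest weight of an allowed monomial involving a variable outside $Z$. Let $\Psi$ be the sum of the terms of $L$ that have weight $\mu$ and involve such a variable. We check that $\Psi\ne0$. Take an allowed monomial $\lambda_jx^\alpha$ realizing $\mu$. In the first case, or if $j\notin J_0$, we may take $\alpha$ to be a vertex of $P_j$. If $j\in J_0$, then $x^\alpha$ involves some $x_i$ with $a_i<0$, and $\mu\le a_i$. By \eqref{eq:H}, one of $\lambda_jx_i$ and $x_i$ occurs in $L$, and therefore in $\Psi$.

For $z_k\notin Z$, the derivative $\partial_k\Psi$ is either zero or, up to sign, the corresponding equation of $\cL^w$. All these derivatives therefore vanish at a zero of $\cL^w$ in the torus, and so does $\Psi$. For $\mu\ne0$ the last assertion is Euler's identity $\mu\Psi=\sum_kw_kz_k\partial_k\Psi$. For $\mu=0$ it holds because $\Psi$ is then linear and homogeneous in the $\lambda_j$ with $j\notin J_0$. But the coefficients of $\Psi$ are independent of those of $L_Z$. At each of the finitely many values of the variables in $Z$, the polynomial $\Psi$ thus has generic coefficients in the other variables. By Bertini's theorem it has no singular zero in the torus. Hence $\cL^w$ has no zero in the torus, which proves the first claim.

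Finally, let $\cA_j$ consist of $0$ and the points $e_i$ and $d_{ji}e_i$ for the entries $(j,i)$. Then $\cL$ has the same Newton polytopes as \eqref{eq:G}. Their mixed volume is at least $M(D)$ by the first claim, and at most $M(D)$ by monotonicity.
\end{proof}

If the objective omits variables, some multipliers may vanish. For $J\subseteq[m]$, let $K_J$ be the set of columns all of whose entries lie in rows of $J$. Call $J$ \emph{square} if $|K_J|=|J|$. For square $J$, let $D_J$ be $D$ without the rows $J$ and the columns $K_J$. Let $E_J$ be the largest product of a matching between $J$ and $K_J$, or zero if there is none. Empty products and mixed volumes in dimension zero equal $1$.

\begin{proposition}\label{prop:strata}
A generic member of $\cV$ and the Lagrange system of a generic program of type $D$ both have exactly
\begin{equation}\label{eq:nu}
\nu(D):=\sum_{J\text{ square}}M(D_J)\,E_J
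\end{equation}
isolated zeros in $\C^N$, all nonsingular.
\end{proposition}

\begin{proof}
Take a generic member of $\cV$, and let $X_J\subset\C^N$ be the set where $\lambda_j=0$ exactly for $j\in J$. The equations indexed by the columns $K_J$ vanish identically on $X_J$. Every other equation contains a monomial $1$ or $\lambda_j$ that is invertible on $X_J$ and has its own generic coefficient. So the zeros in $X_J$ form a generic fiber of a morphism $X_J\to\C^{N-|K_J|}$. This fiber is empty or of pure dimension $|K_J|-|J|$, and it meets each hyperplane $x_i=0$ in smaller dimension.

Isolated zeros therefore occur only for square $J$, and they have all $x_i\neq0$. For square $J$, the remaining equations consist of a system for $D_J$, which does not involve the variables in $K_J$, and the constraints indexed by $J$. By (M3) and Lemma~\ref{lem:simplices}, they have $M(D_J)E_J$ zeros in $X_J$. Thus a generic member has at most $\nu(D)$ isolated zeros.

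Now take a generic program and a square $J$. By Lemma~\ref{lem:torus}, the subprogram of type $D_J$ has $M(D_J)$ nonsingular critical points in the torus. At each of them, the $f_j$ with $j\in J$ become generic polynomials in the variables of $K_J$, and these have $E_J$ nonsingular zeros in the torus. Setting $\lambda_j=0$ for $j\in J$ gives $M(D_J)E_J$ zeros of $\cL$ in $X_J$. At these zeros the Jacobian of $\cL$ is block triangular. Its diagonal blocks are, up to sign, the Jacobian for the subprogram, the matrix $(\partial f_j/\partial x_i)_{j\in J,\,i\in K_J}$ and the transpose of that matrix. So $\cL$ has at least $\nu(D)$ nonsingular zeros, and Theorem~\ref{thm:param} finishes the proof.
\end{proof}

If all $d_{0i}$ are positive, then only $J=\emptyset$ is square and $\nu(D)=M(D)$. In that case the equations of $\cL$ have independent generic constant terms, so all zeros are isolated.

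\section{Refined complete intersections}\label{sec:main}

We now describe the start systems. Order the positions $(j,i)$ lexicographically. Of two matchings of $D$ on the same rows and columns, the \emph{better} one is the one with the larger product. If the products agree, it is the one containing the first position of their symmetric difference. We write $\best(X,Y)$ for the best matching between rows $X$ and columns $Y$, when a matching exists, and we put $[0,m]=\{0,\dots,m\}$.

Call an $m$-element set $R\subseteq[n]$ \emph{admissible} if $\best([m],R)$ exists and $\best([0,m],R\cup\{i\})$ exists for every $i\in[n]\setminus R$. For such $R$ define $\varphi=\varphi_R$, $\rho$ and $\pi$ as follows.
\begin{itemize}
\item For $r\in R$, let $\varphi(r)$ be the row of $r$ in $\best([m],R)$.
\item For $i\in[n]\setminus R$, let $\varphi(i)$ be the row of $i$ in $\best([0,m],R\cup\{i\})$.
\item For $r\in R$, let $\rho(r)$ be the column of the row $\varphi(r)$ in $\best([m],(R\setminus\{r\})\cup\{0\})$. This matching always exists.
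\item For $r\in R$, let $\pi(r)$ be the row of $r$ in $\best([0,m]\setminus\{\varphi(r)\},R)$, if this matching exists.
\end{itemize}
Call $R$ \emph{regular} if $\pi(r)$ is defined for all $r\in R$. This is automatic when all $d_{0i}$ are positive. Put
\[
\nu_R=\prod_{r\in R}d_{\varphi(r),r}\prod_{i\in[n]\setminus R}\bigl(d_{\varphi(i),i}-1\bigr).
\]
The start system $B_R$ keeps at most two terms of each equation of \eqref{eq:G}:
\begin{equation}\label{eq:B}
B_R=\begin{cases}
c_{jr}x_r^{d_{jr}}+c_{js}x_s^{d_{js}} & r\in R,\ j=\varphi(r),\ s=\rho(r),\\[3pt]
q_{jr}\lambda_jx_r^{d_{jr}-1}+q_{kr}\lambda_kx_r^{d_{kr}-1} & r\in R,\ j=\varphi(r),\ k=\pi(r),\\[3pt]
\lambda_j\bigl(p_{ji}+q_{ji}x_i^{d_{ji}-1}\bigr) & i\in[n]\setminus R,\ j=\varphi(i).
\end{cases}
\end{equation}
If $\pi(r)$ is undefined, the second term of the middle line is omitted. A \emph{start point} of $B_R$ is a zero at which all coordinates are nonzero, except for the $\lambda_{\varphi(r)}$ with $\pi(r)$ undefined.

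One lifting produces all of these systems. Put
\[
\delta_{ji}=\eps^{(n+1)j+i+1},\qquad v_{ji}=\log d_{ji}+\delta_{ji},
\]
and let $G_t$ be the system
\begin{equation}\label{eq:Gt}
\begin{aligned}
h_i&=\sum_{j=0}^m t^{-v_{ji}}\lambda_j\bigl(p_{ji}+q_{ji}x_i^{d_{ji}-1}\bigr),\\
g_j&=c_{j0}\,t^{-\eta(1+\delta_{j0})}+\sum_{i=1}^nc_{ji}\,t^{-\eta\delta_{ji}}x_i^{d_{ji}}.
\end{aligned}
\end{equation}
We first take $\eps>0$ sufficiently small and then $\eta>0$ sufficiently small, both depending only on $D$. The $\delta_{ji}$ break ties. For any fixed positive numbers $\kappa_{ji}$ and small $\eps$, one matching is better than another exactly when it is strictly heavier for the weights $\log d_{ji}+\kappa_{ji}\delta_{ji}$.

The first lemma will show that no start systems are missing. This is where the logarithms are used.

\begin{lemma}\label{lem:upper}
We have $M(D)\le\sum_{R\text{ regular}}\nu_R$ and $\nu(D)\le\sum_{R\text{ admissible}}\nu_R$.
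\end{lemma}

\begin{proof}
By Lemma~\ref{lem:torus} we may compute $M(D)$ from the supports of \eqref{eq:G}. We apply (M1) to the lifting \eqref{eq:Gt} with $\eta=0$. Suppose $u=(a,b)$ contributes a positive term, where $a$ corresponds to $x$ and $b$ to $\lambda$, and put $b_0=0$. By (M2), we can choose two heaviest monomials in each equation so that the differences of their exponents are independent.

\emph{Step 1: $a=0$.} Suppose that $S=\{i:a_i>0\}$ is nonempty. For the entries $(j,i)$ with $i\in S$, define
\[
s_{ji}=b_j+d_{ji}a_i+\log(d_{ji}a_i).
\]
Within a row, $s_{ji}$ is an increasing function of $d_{ji}a_i$. So if a row $j\ge1$ has an entry in $S$, the two monomials chosen in $g_j$ belong to two columns of $S$ that maximize $s_{ji}$ in that row. For $i\in S$, the monomials chosen in $h_i$ are $\lambda_jx_i^{d_{ji}-1}$ for two different rows $j$. The weight of such a monomial is
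\[
b_j+(d_{ji}-1)a_i+v_{ji}=s_{ji}+\delta_{ji}-a_i-\log a_i .
\]
So these two entries maximize $s_{ji}$ in their column up to an error of at most $\eps$.

Start at a column containing the largest value $s^*$ of all $s_{ji}$. Pass repeatedly from a column to its two chosen rows, and from a row $j\ge1$ to its two chosen columns. Let $I$ and $J$ be the sets of columns and rows reached, and let $\Gamma$ be the bipartite graph of the entries chosen along the way. A step from a column loses at most $\eps$ and a step from a row loses nothing, so $s^*-n\eps\le s_{ji}\le s^*$ on $\Gamma$. Two entries of $\Gamma$ in the same row therefore satisfy
\[
\bigl|\log(d_{ji}a_i)-\log(d_{ji'}a_{i'})\bigr|\le|s_{ji}-s_{ji'}|\le n\eps .
\]
Around a cycle of $\Gamma$ the $a_i$ cancel, so the alternating product of the $d_{ji}$ has logarithm at most $n^2\eps$ in absolute value. There are finitely many such products, so for small $\eps$ this one equals $1$. Hence there are positive numbers $\alpha_i$ for $i\in I$ and $W_j$ for $j\in J$ with $d_{ji}\alpha_i=W_j$ on $\Gamma$.

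Put $W_0=0$ if $0\notin J$. Give $x_i$ the degree $\alpha_i$ for $i\in I$, and give $\lambda_j$ the degree $W_0-W_j$ for $j\in J\setminus\{0\}$. For $i\in I$, both monomials chosen in $h_i$ have degree $W_0-\alpha_i$. For $j\in J\setminus\{0\}$, both monomials chosen in $g_j$ have degree $W_j$. These $|I|+|J\setminus\{0\}|$ differences lie in a coordinate subspace of the same dimension, and a nonzero linear form on that subspace annihilates them. This contradicts their independence, so $a\le0$. If now $a_i<0$ for some $i$, then $x_i$ occurs in no heaviest monomial, which again contradicts independence. Thus $a=0$.

\emph{Step 2: $b$ comes from a regular set.} Let $T_i$ be the set of rows maximizing $b_j+v_{ji}$ in column $i$, and let $T$ be the bipartite graph of these entries. All monomials of $g_j$ are heaviest, and the heaviest monomials of $h_i$ are those from the rows $T_i$. Summing $b_j+v_{ji}$ shows that a matching contained in $T$ is the best one on its rows and columns. In particular $T$ has no cycle, since a cycle would contain two best matchings.

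The graph $T$ is also connected. Otherwise some component would avoid row $0$, and the total degree in the $\lambda_j$ of that component would annihilate all chosen differences. So $T$ is a spanning tree, and $\sum_i(|T_i|-1)=m$. The chosen differences project onto a spanning set of the $m$-dimensional space of $\lambda$-exponents, so at least $m$ columns have $|T_i|\ge2$. Hence $|T_i|=2$ on a set $R$ of $m$ columns, and $|T_i|=1$ elsewhere.

Root $T$ at any row $j$ and match each $r\in R$ to its child. This gives $\best([0,m]\setminus\{j\},R)$. If $T_i=\{j\}$, then adding $(j,i)$ gives $\best([0,m],R\cup\{i\})$. So $R$ is regular, with $T_r=\{\varphi(r),\pi(r)\}$ for $r\in R$ and $T_i=\{\varphi(i)\}$ otherwise. In particular $R$ determines $T$, and hence $b$.

\emph{Step 3: the contribution of $u$ is $\nu_R$.} Apply (M3) to three groups of equations. The $h_i$ with $i\notin R$ give segments of length $d_{\varphi(i),i}-1$ in the directions $e_i$. Modulo these directions, the $g_j$ contribute $\prod_{r\in R}d_{\varphi(r),r}$ by Lemma~\ref{lem:simplices}. Modulo all $x$-directions, the $h_r$ with $r\in R$ give the edge vectors of a tree on $[0,m]$, whose determinant is $\pm1$. This proves the first inequality.

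For the second, apply the first to each $D_J$ in \eqref{eq:nu}. Let $J$ be square with $E_J>0$, and let $R'$ be regular for $D_J$. Every matching whose columns include $K_J$ matches $K_J$ onto $J$, so best matchings split into two blocks. Hence $R=R'\cup K_J$ is admissible for $D$, and $\nu_R=\nu_{R'}E_J$. Moreover, $J$ is the set of rows $\varphi(r)$ with $\pi(r)$ undefined, so $R$ determines $(J,R')$.
\end{proof}

The second lemma solves the tropical system of \eqref{eq:Gt} for each admissible set.

\begin{lemma}\label{lem:cells}
Let $R$ be admissible, and let all coefficients in \eqref{eq:G} be nonzero. There is a point $u_R=(\eta a,b)$, with $a_i>0$ for $i\in R$ and $a_i=0$ otherwise, at which the heaviest terms of $G_t$ form $B_R$. The system $B_R$ has exactly $\nu_R$ start points, all nonsingular.
\end{lemma}

\begin{proof}
We first find $a$. Put $A_0=1$. For $r\in R$, let $A_r$ be the product of $\best([m],(R\setminus\{r\})\cup\{0\})$ divided by the product of $\best([m],R)$. These numbers do not depend on $\eps$. Apply Lemma~\ref{lem:cramer} to the transpose of the matrix
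\[
\log d_{ji}+\theta_{ji},\qquad \theta_{ji}=\frac{\delta_{ji}}{d_{ji}A_i},\qquad j\in[m],\ i\in R\cup\{0\}.
\]
Every index in $R\cup\{0\}$ is free. The values provided by the lemma have the form $\log A_i+\xi_i$, with $\xi_0=0$ and $\xi_i=O(\eps)$. For $j=\varphi(r)$, the quantity $\log(d_{ji}A_i)+\xi_i+\theta_{ji}$ is therefore maximal exactly at $i=r$ and $i=\rho(r)$.

Put $a_i=A_i(1+\xi_i)$ for $i\in R\cup\{0\}$, so that $a_0=1$, and put $a_i=0$ for the other $i$. For $i\in R\cup\{0\}$, the $i$th term of $g_j$ has weight
\[
\eta(d_{ji}a_i+\delta_{ji})=\eta\,d_{ji}A_i\,(1+\xi_i+\theta_{ji}).
\]
For small $\eps$, both this expression and the previous one are ordered first by $d_{ji}A_i$ and then by $\xi_i+\theta_{ji}$. So they have the same maximizers. The remaining terms of $g_j$ have weight $\eta\delta_{ji}$ and are lighter than the constant term. This gives the first line of \eqref{eq:B}.

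Next we find $b$. Put $v'_{ji}=v_{ji}+\eta(d_{ji}-1)a_i$, so that the term $\lambda_jx_i^{d_{ji}-1}$ of $h_i$ has weight $b_j+v'_{ji}$. The term $p_{ji}\lambda_j$ has the same weight if $i\notin R$, and is lighter if $i\in R$. For small $\eta$, the weights $v'$ and $v$ order matchings in the same way. Take $b$ from Lemma~\ref{lem:cramer}, applied to the columns $R$ of $v'$. Choose the values on the rows that are not free so negative that these rows are not heaviest in any column with an entry in a free row. This gives the second line of \eqref{eq:B}.

For $i\notin R$, a matching between $[0,m]$ and $R\cup\{i\}$ must send $i$ to a free row $j$. The best one that does so has weight $b_j+v'_{ji}$ plus a constant. So $\varphi(i)$ is the unique heaviest row of $h_i$, which gives the third line.

By Lemma~\ref{lem:cramer}, the arcs $\rho(r)\to r$ and the arcs $\pi(r)\to\varphi(r)$ form two trees rooted at $0$. Along the first tree, each $x_r$ with $r\in R$ has $d_{\varphi(r),r}$ nonzero values. Along the second, each multiplier of a free row has one nonzero value, and the other multipliers are zero. Finally, each $x_i$ with $i\notin R$ has $d_{\varphi(i),i}-1$ nonzero values. In this order the Jacobian is triangular with nonzero diagonal.
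\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Let $D$ be an $(m+1)\times n$ matrix of nonnegative integers with no zero column.
\begin{enumerate}
\item A generic program of type $D$ has algebraic degree
\[
\nu(D)=\sum_{R\text{ admissible}}\ \prod_{i\in R}d_{\varphi_R(i),i}\prod_{i\in[n]\setminus R}\bigl(d_{\varphi_R(i),i}-1\bigr).
\]
\item Let $\cL$ be the Lagrange system of any program with $\newt(f_j)\subseteq P_j$ for all $j$. Let $\Omega$ be sufficiently large, depending only on $D$. For all complex coefficients $c,p,q$ outside a set of measure zero, the homotopy
\[
H(x,\lambda;t)=(1-t)\,G_t(x,\lambda)+t^{\Omega}\,\cL(x,\lambda)
\]
has $\nu(D)$ disjoint nonsingular solution paths on $0<t<1$. After the rescalings $z\mapsto t^{-u_R}z$, exactly one path begins at each start point of each $B_R$. Every isolated zero of $\cL$ is the endpoint of a path.
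\item For a generic program of type $D$, the paths end at distinct nonsingular zeros of $\cL$. In particular, the homotopy is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
Let the coefficients be nonzero and let $R$ be admissible. Substitute $t^{-u_R}z$ for $z=(x,\lambda)$ in $H$. Multiply each equation by $t^{e}$, where $e$ is the largest weight at $u_R$ in the corresponding equation of $G_t$. For large $\Omega$, every term coming from $\cL$ then carries a positive power of $t$. By Lemma~\ref{lem:cells}, the rescaled system extends continuously to $t=0$, where it equals $B_R$.

By the implicit function theorem, the $\nu_R$ start points continue to distinct nonsingular zeros for small $t>0$. In the original coordinates, $x_i(t)\to\infty$ as $t\to0$ exactly when $i\in R$. So different sets $R$ give different zeros, and $H(\cdot\,;t)\in\cV$ has at least $\sum_R\nu_R$ nonsingular zeros for small $t$. Proposition~\ref{prop:strata} and Theorem~\ref{thm:param} give $\sum_R\nu_R\le\nu(D)$. Lemma~\ref{lem:upper} gives the opposite inequality, which proves (1).

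Let $U\subset\cV$ be the open set of Theorem~\ref{thm:param}. It is invariant under scaling, and we have just seen that it contains $H(\cdot\,;t)$ for small $t$. So the systems $G$ of the form \eqref{eq:G} with $\cL+G\notin U$ form a proper algebraic subset $\Sigma$, which has real codimension at least two. Now $H(\cdot\,;t)\notin U$ means that $(1-t)t^{-\Omega}G_t\in\Sigma$. The coefficient vectors for which this happens at some $t\in(0,1)$ form the image of $\Sigma\times(0,1)$ under a smooth map, and so they have measure zero. For all other nonzero coefficients, Theorem~\ref{thm:param} gives (2).

For a generic program, $\cL\in U$ by Proposition~\ref{prop:strata}. The covering then extends over $t=1$, which proves (3).
\end{proof}

When all $d_{0i}$ are positive, the numbers $\nu_R$ add up to $M(D)$. The systems $B_R$ with $\nu_R>0$ then account for all mixed cells of the lifting \eqref{eq:Gt}.

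\begin{example}
Consider a quadratic objective and two constraints in three variables, with
\[
D=\begin{pmatrix}2&2&2\\5&3&1\\1&2&4\end{pmatrix}.
\]
The best matching of the whole matrix sends the columns $1,2,3$ to the rows $1,0,2$. Suppressing the coefficients, the start systems are
\[
\begin{array}{c|ccccc|c}
R&g_1&g_2&h_1&h_2&h_3&\nu_R\\\hline
\{1,2\}&x_1^5+x_2^3&x_2^2+1&\lambda_1x_1^4+x_1&\lambda_2x_2+x_2&\lambda_2(x_3^3+1)&30\\
\{1,3\}&x_1^5+1&x_3^4+1&\lambda_1x_1^4+x_1&x_2+1&\lambda_2x_3^3+x_3&20\\
\{2,3\}&x_2^3+1&x_3^4+1&\lambda_1(x_1^4+1)&\lambda_1x_2^2+x_2&\lambda_2x_3^3+x_3&48
\end{array}
\]
The homotopy follows $98$ paths, whereas the dense bound \eqref{eq:NR} is $160$.
\end{example}

\section{Special families}\label{sec:cases}

Suppose first that $d_{ji}=d_j\ge1$ for all $i$. Matchings on the same rows and columns then have the same product, and the best one preserves the order. For $i\notin R$ we get $\varphi_R(i)=|\{r\in R:r<i\}|$. Recording the sizes $k_0,\dots,k_m$ of the gaps of $R$ turns \eqref{eq:intro} into \eqref{eq:NR}. Thus each summand of the Nie--Ranestad formula counts the start points of one binomial system.

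For a single constraint, the matchings are found by sorting.

\begin{corollary}
Let $m=1$ and $d_{0i}\ge1$ for all $i$. Number the variables so that $d_{11}/d_{01}\le\dots\le d_{1n}/d_{0n}$. Then
\[
\nu(D)=\sum_{r=1}^n\ d_{1r}\prod_{i<r}(d_{0i}-1)\prod_{i>r}(d_{1i}-1).
\]
\end{corollary}

\begin{proof}
The set $\{r\}$ is admissible exactly when $d_{1r}>0$. In that case the best matching on the columns $\{r,i\}$ sends the smaller index to row $0$.
\end{proof}

For a linear objective only $r=1$ contributes, and we recover \eqref{eq:LMR} with a single start system. Zeros in the objective row can change the count. If $f_0=x_k$ and all $d_{1i}$ are positive, then only $R=\{k\}$ contributes to Theorem~\ref{thm:main}, and the algebraic degree is $d_{1k}\prod_{i\ne k}(d_{1i}-1)$.

For any $m$, the objective row $(2,\dots,2)$ gives the Euclidean distance degree of the feasible set. Indeed, the support $\cA_0=\{0\}\cup\{e_i,2e_i:i\in[n]\}$ satisfies \eqref{eq:H}. Rescaling the coordinates turns a generic objective with this support into $\sum_i(x_i-y_i)^2$ plus a constant, with $y$ generic.

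Lindberg, Monin and Rose \cite{LMR} ask which programs have algebraic degree one. We answer this for positive matrices.

\begin{corollary}
Let $m<n$, let all $d_{ji}$ be positive, and let $k$ be the number of columns of $D$ consisting of ones. Then $\nu(D)=0$ if and only if $k>m$. Moreover, $\nu(D)=1$ if and only if all $d_{ji}\le2$ and either $k=m$, or $k<m$ and all constraints are affine.
\end{corollary}

\begin{proof}
If $\nu_R>0$, then $R$ contains every column of ones. This settles the case $k>m$. If $k=m$, only the set $R$ of these columns can contribute, and $\nu(D)=\prod_{i\notin R}(\max_jd_{ji}-1)$.

Let $k<m$. Take any $m$-element set $R$ and any bijection $\sigma:R\to[m]$. The supports of \eqref{eq:G} contain the pairs $\{1,x_r^{d_{\sigma(r),r}}\}$ and $\{1,\lambda_{\sigma(r)}\}$ for $r\in R$. For $i\notin R$ they contain $\{\lambda_j,\lambda_jx_i^{d_{ji}-1}\}$ with any $j$. By monotonicity,
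\[
\nu(D)=M(D)\ge\prod_{r\in R}d_{\sigma(r),r}\prod_{i\notin R}\bigl(\max_jd_{ji}-1\bigr).
\]
The right side is positive when $R$ contains the columns of ones. Such an $R$ can be chosen to contain any given further column $i$, with any value of $\sigma(i)$. It can also be chosen to omit $i$. So $\nu(D)=1$ forces $d_{ji}=1$ for $j\ge1$ and $d_{0i}\le2$. Conversely, under these conditions $\cL$ is a linear system, so $\nu(D)\le1$.
\end{proof}

Finally, we consider the cost of the construction.

\begin{corollary}
Given $D$ in binary and a set $R$, one can test admissibility and compute $\nu_R$ and the monomials of $B_R$ in polynomial time. Hence $\nu(D)$ and all start systems can be computed in polynomial time if $m$ or $n-m$ is bounded. In general, computing $\nu(D)$ is $\#P$-hard, even when all $d_{ji}\in\{0,2\}$.
\end{corollary}

\begin{proof}
The data for $R$ come from $n+m+1$ best matchings. Each is found by the Hungarian method, with weights in the lexicographically ordered group $\mathbb{Q}_{>0}\times\Z$. The entry $(j,i)$ receives the pair formed by $d_{ji}$ and a power of $2$ that decreases with its position.

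Now let $d_{0i}=2$ for all $i$, and let $d_{ji}\in\{0,2\}$ for $j\ge1$. Then $\nu(D)$ is $2^m$ times the number of sets $R$ that can be matched to $[m]$. These sets are the bases of an arbitrary transversal matroid of rank $m$, and counting such bases is $\#P$-hard \cite{CPV}.
\end{proof}

\section{Conclusion}

For programs whose Newton polytopes are simplices spanned by the origin and points on the coordinate axes, the lifting by logarithms gives explicit optimal start systems and a formula for the algebraic degree. This holds for any number of constraints and any exponents.

We have not implemented the homotopy, and we have not tuned $\eps$, $\eta$ and $\Omega$ for numerical stability. When both $m$ and $n-m$ are large, many of the $\binom nm$ sets may contribute nothing, and it would be useful to list the others directly. It would also be interesting to extend the construction to Minkowski sums of these simplices, which include the multiaffine programs counted in \cite{LMR}.

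\begin{thebibliography}{99}

\bibitem{Ber} D.~N. Bernstein. The number of roots of a system of equations. \emph{Funct. Anal. Appl.} 9 (1975).

\bibitem{BSW} P. Breiding, F. Sottile and J. Woodcock. Euclidean distance degree and mixed volume. \emph{Found. Comput. Math.} 22 (2022).

\bibitem{CPV} C.~J. Colbourn, J.~S. Provan and D. Vertigan. The complexity of computing the Tutte polynomial on transversal matroids. \emph{Combinatorica} 15 (1995).

\bibitem{Est} A. Esterov. Engineered complete intersections: slightly degenerate Bernstein--Kouchnirenko--Khovanskii. arXiv:2401.12099.

\bibitem{EMM} A. Esterov, R. Mohr and Y. Mukhina. Engineered complete intersections: algorithmic aspects. arXiv:2607.23622.

\bibitem{HSSV} J.~D. Hauenstein, M. Safey El Din, \'E. Schost and T.~X. Vu. Solving determinantal systems using homotopy techniques. \emph{J. Symbolic Comput.} 104 (2021).

\bibitem{HHR} P.~A. Helminck, O. Henriksson and Y. Ren. A tropical method for solving parametrized polynomial systems. Preprint, 2024.

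\bibitem{HS} B. Huber and B. Sturmfels. A polyhedral method for solving sparse polynomial systems. \emph{Math. Comp.} 64 (1995).

\bibitem{Jen} A.~N. Jensen. Tropical homotopy continuation. arXiv:1601.02818.

\bibitem{Kou} A.~G. Kouchnirenko. Poly\`edres de Newton et nombres de Milnor. \emph{Invent. Math.} 32 (1976).

\bibitem{LSSV} G. Labahn, M. Safey El Din, \'E. Schost and T.~X. Vu. Homotopy techniques for solving sparse column support determinantal polynomial systems. \emph{J. Complexity} 66 (2021).

\bibitem{LMR} J. Lindberg, L. Monin and K. Rose. A polyhedral homotopy algorithm for computing critical points of polynomial programs. arXiv:2302.04117.

\bibitem{LMRdeg} J. Lindberg, L. Monin and K. Rose. The algebraic degree of sparse polynomial optimization. arXiv:2308.07765.

\bibitem{Mal} G. Malajovich. Computing mixed volume and all mixed cells in quermassintegral time. \emph{Found. Comput. Math.} 17 (2017).

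\bibitem{NR} J. Nie and K. Ranestad. Algebraic degree of polynomial optimization. \emph{SIAM J. Optim.} 20 (2009).

\bibitem{RST} J. Richter-Gebert, B. Sturmfels and T. Theobald. First steps in tropical geometry. \emph{Contemp. Math.} 377 (2005).

\bibitem{SS} M. Safey El Din and \'E. Schost. Bit complexity for multi-homogeneous polynomial system solving: application to polynomial minimization. \emph{J. Symbolic Comput.} 87 (2018).

\bibitem{Sch} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Second edition, Cambridge University Press, 2014.

\bibitem{Sel} F. Selyanin. Newton numbers, vanishing polytopes and algebraic degrees. arXiv:2507.03661.

\bibitem{SW} A.~J. Sommese and C.~W. Wampler. \emph{The Numerical Solution of Systems of Polynomials Arising in Engineering and Science}. World Scientific, 2005.

\bibitem{SZ} B. Sturmfels and A. Zelevinsky. Maximal minors and their leading terms. \emph{Adv. Math.} 98 (1993).

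\end{thebibliography}

\end{document}
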